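# A Short Proof of the Least Squares Formulation for a Class of Generalized Eigenvalue Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

Several dimensionality reduction methods obtain their projection from a generalized eigenvalue problem of one common form. Sun, Ji and Ye (2009) proved that, when $n$ centered samples have rank $n-1$, a single least squares problem yields a complete set of eigenvectors for the nonzero eigenvalues. In this paper, we prove their theorem in a few lines by replacing one factor in the normal equations. The argument does not decompose the data matrix or use orthonormality, and it does not need to show that the targets are fitted exactly. It also leads to a necessary and sufficient condition for the conclusion of the theorem.

## 1. Introduction

Canonical Correlation Analysis (CCA), Orthonormalized Partial Least Squares (OPLS), Linear Discriminant Analysis (LDA), and Hypergraph Spectral Learning (HSL) each require the eigenvectors of a large matrix pair. A regression problem with the same solution is attractive, because it admits fast iterative solvers and is easy to regularize.

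Such regression problems were found for LDA (Ye, 2007) and CCA (Sun et al., 2008), and then for a class containing all four methods (Sun et al., 2009). The proof for the whole class diagonalizes the problem explicitly through the Singular Value Decomposition (SVD) of the data. A shorter route is offered by spectral regression (Cai et al., 2007; 2008), which obtains eigenvectors from targets that can be fitted exactly. Other work removes the rank assumption by adding a second, smaller eigenvalue problem (Sun et al., 2010; Zhang et al., 2010; Lee & Kim, 2015). For CCA, Zhang et al. (2017) instead let the targets depend on the data, and substitute SVDs into the normal equations.

In this paper, we give a simpler proof of the main result of Sun et al. (2009), namely their Theorems 1 and 2. Its key step is

$$X\,(X^\top W-T^\top)=0\quad\Longrightarrow\quad \mathcal S\,(X^\top W-T^\top)=0 .$$

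The left side is the normal equations, and the implication holds because $\mathcal S$ annihilates every vector that $X$ annihilates. One multiplication turns the right side into the eigenvalue equation, and a rank count shows that no eigenvector is missed.

**Notations:** The columns of $X\in\mathbb R^{d\times n}$ are $n$ samples of dimension $d$, and the columns of $Y\in\mathbb R^{k\times n}$ are their labels. We write $e$ for the all-ones vector, so centered data satisfy $Xe=0$. The null space and pseudoinverse of a matrix $M$ are $\operatorname{null}(M)$ and $M^\dagger$.

**Organization:** Section 2 recalls the two problems. Section 3 states their equivalence and compares our proof with earlier ones. Section 4 determines the exact hypothesis, and Section 5 concludes.

## 2. Background and Related Work

This section fixes the two problems and records the one fact about least squares that we use.

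### 2.1. The Generalized Eigenvalue Problems

For a symmetric positive semi-definite $\mathcal S\in\mathbb R^{n\times n}$, consider

$$X\mathcal SX^\top w=\lambda XX^\top w. \tag{1}$$

Since $XX^\top$ may be singular, Sun et al. (2009) state their result for

$$Aw=\lambda w,\qquad A=(XX^\top)^\dagger X\mathcal SX^\top . \tag{2}$$

The task is to find the nonzero eigenvalues of $A$ and their eigenvectors.

### 2.2. Examples

The choice $\mathcal S=Y^\top(YY^\top)^{-1}Y$ gives CCA, and it gives LDA when $Y$ indicates disjoint classes. The choice $\mathcal S=Y^\top Y$ gives OPLS. HSL takes $\mathcal S=I-\mathcal L_H$ for a suitable normalized hypergraph Laplacian $\mathcal L_H$. See Sun et al. (2009) for details.

### 2.3. Least Squares for Regression

For a target matrix $T\in\mathbb R^{r\times n}$, the minimum-norm minimizer of $\|W^\top X-T\|_F^2$ is

$$W_{ls}=(XX^\top)^\dagger XT^\top . \tag{3}$$

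As in Sun et al. (2009), this is what we mean by the least squares solution. It satisfies the normal equations

$$XX^\top W_{ls}=XT^\top . \tag{4}$$

Indeed, $X$ and $XX^\top$ have the same range, so $XX^\top(XX^\top)^\dagger X=X$. This identity also shows that every solution of Eq. (2) solves Eq. (1).

## 3. Eigenvalue Problem versus Least Squares Problem

In this section, we derive the equivalence from Eq. (4).

### 3.1. Matrix Replacement Property

Let $C=I-\frac1n ee^\top$. Centered data satisfy $XC=X$, so replacing $\mathcal S$ by $C\mathcal SC$ changes neither Eq. (1) nor Eq. (2). Following Sun et al. (2009), we make this replacement, after which $\mathcal Se=0$. They write the condition as $e^\top\mathcal Se=0$. The two forms are equivalent, since $\mathcal S=HH^\top$ gives $e^\top\mathcal Se=\|H^\top e\|^2$.

**Lemma 1.** *Suppose that $Xe=0$, $\operatorname{rank}(X)=n-1$, and $\mathcal Se=0$. Then $\mathcal SX^\top W_{ls}=\mathcal ST^\top$ for every target matrix $T$.*

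*Proof.* By Eq. (4), each column of $X^\top W_{ls}-T^\top$ lies in $\operatorname{null}(X)$. This space is one-dimensional and contains $e$, so $\mathcal S$ vanishes on it. □

### 3.2. The Equivalence Relationship

Let $r=\operatorname{rank}(\mathcal S)$. As the rows of $T$, take any $r$ linearly independent eigenvectors of $\mathcal S$ with nonzero eigenvalues. They exist because $\mathcal S$ is symmetric. Thus

$$\mathcal ST^\top=T^\top\Lambda,\qquad \operatorname{rank}(T)=r,\qquad \Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_r)\ \text{invertible}. \tag{5}$$

**Theorem 1.** *Under the assumptions of Lemma 1, let $T$ satisfy Eq. (5). Then the nonzero eigenvalues of $A$, counted with algebraic multiplicity, are $\lambda_1,\dots,\lambda_r$. The columns of $W_{ls}$ are corresponding linearly independent eigenvectors.*

Sun et al. (2009) use a particular $T$ and express the answer through three factorizations:

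- $HP=QR$ is the pivoted QR decomposition of a factor $H$ with $\mathcal S=HH^\top$. Here $P$ is a permutation matrix, $Q\in\mathbb R^{n\times r}$ has orthonormal columns, and $R$ has rank $r$.
- $R=U_R\Sigma_RV_R^\top$ is the thin SVD of $R$, with $U_R\in\mathbb R^{r\times r}$ orthogonal.
- $X=U_1\Sigma_1V_1^\top$ is the compact SVD of $X$.

Written in this notation, Theorem 1 gives both of their theorems.

**Theorem 2** (Sun et al., 2009, Theorems 1 and 2). *Under the assumptions of Lemma 1, the nonzero eigenvalues in Eq. (2) are the diagonal entries of $\Sigma_R^2$, with eigenvectors the columns of*

$$W_{eig}=U_1\Sigma_1^{-1}V_1^\top QU_R .$$

*For the target matrix $T=U_R^\top Q^\top$, we have $W_{ls}=W_{eig}$.*

Both theorems are proved in the Appendix.

**Remark 1.** The original proof uses three lemmas to show that $V_1^\top QU_R$ has orthonormal columns. It completes that matrix to an orthogonal one, diagonalizes $A$ in block form, and compares the result with $W_{ls}$. We need none of these steps. The three factorizations appear here only because the statement of Theorem 2 mentions them.

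**Remark 2.** The closest earlier argument, and the simplest known to us, is spectral regression (Cai et al., 2007; 2008). It observes that if $\mathcal St=\lambda t$ and $X^\top w=t$, then $w$ solves Eq. (1). The idea of checking an eigenvector by substitution comes from that work.

To reach Theorem 1 from this observation, one first proves the exact fit $X^\top W_{ls}=T^\top$. That takes three steps: the targets are orthogonal to $e$ by symmetry of $\mathcal S$, the row space of $X$ is all of $e^\perp$, and targets in the row space leave no residual. One then passes from Eq. (1) to Eq. (2), and finally counts eigenvectors. Our proof keeps the count, replaces the three steps by Lemma 1, and arrives at Eq. (2) directly.

The exact fit is true under the hypotheses of Theorem 2, but our argument does not depend on it. The proofs of Lemma 1 and Theorem 1 apply to any square $\mathcal S$ of rank $r$ satisfying $\mathcal Se=0$ and Eq. (5). For example, take

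$$X=\begin{bmatrix}1&-1\end{bmatrix},\qquad \mathcal S=\begin{bmatrix}1&-1\\0&0\end{bmatrix},\qquad T=\begin{bmatrix}1&0\end{bmatrix}.$$

Then $A=\Lambda=1$ and $W_{ls}=1/2$, as the theorem predicts, although no weight fits $T$ exactly.

**Remark 3.** The two-stage analyses (Sun et al., 2010; Zhang et al., 2010) reduce the problem to the smaller matrix $H^\top X^\top(XX^\top)^\dagger XH$. Deducing Theorem 2 that way requires the reduction together with the identity $X^\top(XX^\top)^\dagger X=C$. Our proof uses neither.

The truncated form of the equivalence (Sun et al., 2009, Corollary 1) follows at once.

**Corollary 1.** *In Theorem 1, order the eigenvalues so that $\lambda_1\ge\dots\ge\lambda_r$, and let $\ell\le r$. Least squares with the first $\ell$ rows of $T$ as targets returns eigenvectors for the $\ell$ largest eigenvalues in Eq. (2).*

*Proof.* By Eq. (3), column $j$ of $W_{ls}$ depends only on $X$ and row $j$ of $T$. □

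## 4. Extensions

Lemma 1 uses its assumptions only to obtain $\operatorname{null}(X)\subseteq\operatorname{null}(\mathcal S)$. For symmetric $\mathcal S$, this inclusion says that the targets lie in the row space of $X$, which is the sufficient condition of spectral regression. It is also necessary if the eigenvalues are to agree.

**Theorem 3.** *Let $X$ be arbitrary, let $\mathcal S$ be symmetric positive semi-definite of rank $r$, and let $T$ satisfy Eq. (5). Then the conclusion of Theorem 1 holds if and only if $\operatorname{null}(X)\subseteq\operatorname{null}(\mathcal S)$.*

The proof is in the Appendix, and Theorems 1 and 2 do not depend on it. For centered data, the inclusion forces $\mathcal Se=0$. Hence the centering of $\mathcal S$ in Section 3.1 cannot be omitted from those theorems.

## 5. Conclusions

The equivalence theorem of Sun et al. (2009) follows from replacing $X$ by $\mathcal S$ at the left of the normal equations and counting ranks. The null space inclusion that permits this replacement is exactly the condition under which the conclusion holds. The targets and weights are unchanged, so the algorithm and experiments of that paper apply as they stand.

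## Appendix

### Proof of Theorem 1

*Proof.* Lemma 1 and Eq. (5) give

$$\mathcal SX^\top W_{ls}=T^\top\Lambda .$$

The right side has rank $r$, so the $r$ columns of $W_{ls}$ are linearly independent. Multiplying on the left by $(XX^\top)^\dagger X$ gives

$$AW_{ls}=W_{ls}\Lambda .$$

The number of nonzero eigenvalues of a matrix, counted with algebraic multiplicity, is at most its rank, as any triangular form shows. Since $\operatorname{rank}(A)\le\operatorname{rank}(\mathcal S)=r$, there are no others. □

### Proof of Theorem 2

*Proof.* For $T=U_R^\top Q^\top$, the definitions give $TT^\top=I_r$ and $\mathcal S=QRR^\top Q^\top=T^\top\Sigma_R^2T$. Hence Eq. (5) holds with $\Lambda=\Sigma_R^2$, and Theorem 1 applies. Finally, $(XX^\top)^\dagger X=U_1\Sigma_1^{-1}V_1^\top$, so Eq. (3) reads $W_{ls}=W_{eig}$. □

### Proof of Theorem 3

*Proof.* If $\operatorname{null}(X)\subseteq\operatorname{null}(\mathcal S)$, then Eq. (4) gives $\mathcal SX^\top W_{ls}=\mathcal ST^\top$, and the proof of Theorem 1 applies unchanged.

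Conversely, the conclusion of Theorem 1 implies $\operatorname{tr}(A)=\operatorname{tr}(\mathcal S)$. Write $\mathcal S=HH^\top$ and $\Pi=X^\top(XX^\top)^\dagger X$. The matrix $\Pi$ is symmetric and idempotent, and $\operatorname{tr}(A)=\operatorname{tr}(H^\top\Pi H)$. Therefore

$$0=\operatorname{tr}(\mathcal S)-\operatorname{tr}(A)=\operatorname{tr}\big(H^\top(I-\Pi)H\big)=\|H^\top(I-\Pi)\|_F^2 .$$

It follows that $\mathcal S=\mathcal S\Pi$. Since $\Pi$ vanishes on $\operatorname{null}(X)$, so does $\mathcal S$. □
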